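# Limits of Learning Simultaneous-Move Linear Markov Games with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Chen, Wang and Yang (2020) showed that zero-sum Markov games with a $d$-dimensional linear structure can be learned with $\tilde O(\sqrt K)$ duality gap and regret over $K$ episodes, regardless of the number of actions. We determine how far this independence extends when every game in the linear class can be solved.

For countably infinite action sets, the minimax duality gap of self-play is $\tilde\Theta((dK)^{2/3})$ at fixed horizon, although a $\sqrt K$ bound holds uniformly over all finite action sets. For finite action sets, we give the learner oracles for equilibria, best responses and joint optimization. About $\sqrt{|\mathcal A|}$ queries are then necessary and sufficient for the $\sqrt K$ rate. Below this threshold the optimal duality gap has order $K^{2/3}$, and the regret against an opponent is linear. Turn-based games have none of these limitations.

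The offline lower bounds come from a converse to the correlated equilibrium scheme of Xie et al.: a learner that beats $K^{2/3}$ can be made to find a coarse correlated equilibrium of an arbitrary general-sum game.

## 1 Introduction

Linear function approximation is meant to replace the sizes of the state and action spaces by a feature dimension $d$. In linear bandits this works both statistically and computationally. The action set may be infinite, and $\sqrt K$ regret requires only the ability to optimize linear functions over it (Dani et al., 2008).

Xie et al. (2020) proved $\sqrt K$ bounds for linear Markov games with simultaneous moves. They treat an *offline* setting, in which the learner controls both players, and an *online* setting, in which it faces an arbitrary opponent. Their bounds do not involve the number of actions, and their introduction suggests that this number may be infinite. Their formal model, however, has finite action sets, and their algorithms solve auxiliary matrix games that lie outside the linear class. Offline, the auxiliary game is general-sum, and they compute a coarse correlated equilibrium (CCE) of it. This raises a question: *if every game in the linear class can be solved, can an unknown member of the class be learned at the $\sqrt K$ rate?*

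We show that the answer is no. The table gives the optimal dependence on $K$, up to logarithms and polynomial factors in $d$ and the horizon $H$. Oracle costs are defined in Section 2.3 and are shown up to factors polynomial in $d,H,K,\log|\mathcal A|$. The constant $\gamma\in(0,1/2]$ is arbitrary.

| | Finite actions, cost $\lvert\mathcal A\rvert^{1/2}$ | Finite actions, cost $\lvert\mathcal A\rvert^{1/2-\gamma}$ | Infinite actions, unlimited computation |
|---|---|---|---|
| Turn-based, either setting | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ |
| Simultaneous, offline | $\sqrt K$ | $\boldsymbol{K^{2/3}}$ | $\boldsymbol{K^{2/3}}$ |
| Simultaneous, online | $\sqrt K$ | $\boldsymbol K$ | $\sqrt K$ |

The three bold entries are our main results. They rest on the following ideas.

1. **Informative actions that can be punished.** The only cheap informative actions carry a label, and the other player can punish a label according to a known matrix $G$. Cheap exploration therefore requires solving $G$.

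2. **Hiding a hard game behind easy ones.** For every parameter vector, the resulting game has a closed-form equilibrium that does not depend on $G$. Thus $G$ may be hard to solve, or may have no value at all, without any effect on planning.

3. **Neutralizing the equilibrium oracle.** Online, the optimal policy must itself be hard to find. In our construction the oracle reveals it only when queried near the true parameter, and the opponent prevents the learner from observing anything about that parameter.

### 1.1 Related Work

For finite action sets, Li et al. (2027) improve the duality gap of Xie et al. to $\tilde O(d\sqrt{H^3K}+d^6H^5)$. For large $K$ this matches the lower bound $\Omega(d\sqrt{H^3K})$ inherited from single-agent problems. Chen et al. (2022) obtain a similar rate for linear mixture games. Jin et al. (2022) treat general function classes, but their self-play guarantees do not bound the two-sided gap of the pair being played. To our knowledge, no earlier lower bound for linear Markov games with observed actions separates simultaneous from turn-based moves in the exponent of $K$.

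The work closest to our oracle results is Hazan and Koren (2016). Building on Aldous (1983), they show that solving an $N\times N$ zero-sum game with best-response oracles takes time $\tilde\Theta(\sqrt N)$. We borrow their local-search mechanism and their algorithmic idea of combining a random sample with successive leaders. Their problem becomes trivial with an equilibrium oracle, whereas our lower bounds hold in its presence. Zhang and Sandholm (2024) give related lower bounds for the double oracle method. O'Donoghue et al. (2021) show that one particular equilibrium-based learner, Thompson sampling, fails in matrix games.

Our infinite example uses the classical game of naming the larger integer (Wald, 1945). Its role as an obstruction to equilibrium existence is studied by Hanneke et al. (2021) and Assos et al. (2023). In our example every game in the model class does have an equilibrium. The trade-off that produces the exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006).

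Our upper bounds establish tightness and adapt known techniques. These are the separation of exploration from play (Bai and Jin, 2020), reward-free uncertainty values (Wang et al., 2020; see also the initial-state test of Li et al., 2027), global optimism (Zanette et al., 2020), polyhedral confidence sets (Dani et al., 2008), and the CCE and rounding scheme of Xie et al.

## 2 Background and Preliminaries

### 2.1 Notation

The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\iota=\log(2dHK)$. The maps $\Pi$ and $\Pi^+$ clip to $[-H,H]$ and $[0,2H]$. We set $\|w\|_\Lambda^2=w^\top\Lambda w$ and $\operatorname{sign}(0)=1$. A distribution in an argument of a matrix denotes an expectation. An $\epsilon$-CCE is a distribution over action pairs from which neither player gains more than $\epsilon$ by switching to a fixed action.

### 2.2 Linear Markov Games

The state space and the action sets $\mathcal A_1,\mathcal A_2$ are countable, and $|\mathcal A|=\max_i|\mathcal A_i|$. At step $h\in[H]$ and state $x$, players P1 and P2 simultaneously choose $a$ and $b$. Then P2 pays $r_h(x,a,b)\in[-1,1]$ to P1, and the next state is drawn from $\mathbb P_h(\cdot\mid x,a,b)$.

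For Markov policies $\pi,\nu$, let $V_h^{\pi,\nu}$ be the expected remaining payment. Set $V_h^{*,\nu}=\sup_\pi V_h^{\pi,\nu}$ and $V_h^{\pi,*}=\inf_\nu V_h^{\pi,\nu}$.

**Assumption 1 (Linearity).** There is a feature map $\phi(x,a,b)\in\mathbb R^d$ with $r_h=\phi^\top\theta_h$ and $\mathbb P_h=\phi^\top\mu_h$, where $\theta_h,\mu_h$ are unknown. Moreover $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\mu_hf:=\int f\,d\mu_h$ satisfies $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$.

**Assumption 2 (Solvability).** For every state $x$ and every $w\in\mathbb R^d$, the zero-sum *stage game* $\phi(x,\cdot,\cdot)^\top w$ has a finitely supported Nash equilibrium.

Both assumptions hold throughout. The second is automatic for finite action sets. By backward induction, it gives the Markov game an equilibrium and a value $V_h^*$. A game is *turn-based* if at each state $\phi$ depends only on the action of one designated player.

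### 2.3 The Oracle Model

In our statistical results the learner knows $\phi$ completely. In our oracle results the action sets are finite, and the learner has three oracles.

- **Equilibrium.** Given $(x,w)$, return an equilibrium of the stage game.
- **Best response.** Given $x$ and a list of pairs $(b_i,w_i)$, return an action maximizing $\sum_i\phi(x,a,b_i)^\top w_i$. The same oracle exists for P2. Best responses to mixed strategies are a special case.
- **Joint optimization.** Given $(x,w)$, return a pair maximizing $\phi(x,a,b)^\top w$.

The oracles, including their tie-breaking, are fixed as part of the instance. An action is *known* once an oracle returns it, the opponent plays it, or the learner *guesses* it by naming it. Only known actions can be played or passed to an oracle. The learner's **cost** is its total number of oracle calls and guesses. Evaluating $\phi$ on known actions is free, as is all other computation.

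## 3 Main Results for the Offline Setting

### 3.1 Setup and Performance Metric

In episode $k$ the learner sees an initial state $x_1^k$ and commits to a possibly correlated Markov policy with marginals $(\pi^k,\nu^k)$. The policy may be specified implicitly and evaluated only at visited states. The learner observes the resulting trajectory. Initial states may depend on past play, but not on the learner's private random bits. The objective is
$$\mathrm{Gap}(K)=\sum_{k=1}^K\big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\big].$$

### 3.2 Lower Bounds

All our hard games have three states and a fixed initial state.

**Theorem 1 (Infinite Actions).** For every $d\ge5$ there is a feature map with countable action sets, satisfying Assumption 2, with the following property. For every $H\ge2$, every $K$ and every learner, some linear game with this feature map has
$$\mathbb E\,\mathrm{Gap}(K)\gtrsim\min\big\{HK,\ (d^2H^4K^2)^{1/3}\big\}.\tag{1}$$

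The bound (1) exceeds the finite-action rate $d\sqrt{H^3K}$ once $K\gg d^2H$.

**Theorem 2 (Offline, Oracles).** For all $d\ge5$, $H\ge2$ and integers $K,Q\ge1$, there is a family of games with $O(3^dQ^2)$ actions such that every learner with expected cost at most $Q$ satisfies (1) on some member.

The equilibrium oracle in Theorem 2 is one explicit map, shared by the whole family. The theorem therefore also covers learners that search over the equilibria of all plausible models for free.

The construction has three further consequences for finite games.

**Corollary 1.** Let $d=5$ and $H=2$, and let $c>0$ be a small absolute constant.

**(a) CCE computation is necessary.** Every bimatrix game $\Gamma$ with payoffs in $[0,1]$ can be encoded in a feature map whose stage games have explicit equilibria independent of those payoffs. Let $\epsilon\in(0,1]$, and suppose a learner guarantees $\mathbb E\,\mathrm{Gap}(K)\le c(\epsilon K^2)^{1/3}$ for this map. Then, with probability at least $1/8$, an $\epsilon$-CCE of $\Gamma$ can be read off from one of its policies in a simulated run.

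**(b) Large supports are necessary.** For every $s$ there is a feature map with $O(s)$ actions whose stage games all have equilibria with at most two atoms per player, yet every learner whose marginals have at most $s$ atoms has worst-case expected gap $\gtrsim K^{2/3}s^{-1/6}$.

**(c) Hardness without oracles.** There is a class of games, described by circuits of size $n$, in which the features and all three oracles are computable in polynomial time. Unless every PLS problem has a randomized polynomial-time algorithm, no $\mathrm{poly}(n,K)$-time learner guarantees expected gap $\mathrm{poly}(n)K^{2/3-\gamma}$ on this class for a constant $\gamma>0$.

### 3.3 Algorithms

Given a set of stored episodes $\tau$ with features $\phi_h^\tau$, define
$$\Lambda_h=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad \hat\theta_h=\Lambda_h^{-1}\sum_\tau\phi_h^\tau r_h^\tau,\qquad R_hV=\Lambda_h^{-1}\sum_\tau\phi_h^\tau V(x_{h+1}^\tau).$$
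Let $\mathcal C_h(\rho)=\{\pm\rho\sqrt d\,\Lambda_h^{-1/2}e_l:l\in[d]\}$. Its convex hull contains $\{\xi:\|\xi\|_{\Lambda_h}\le\rho\}$. All recursions below run backward from zero at step $H+1$, and $C$ is a large absolute constant.

**Algorithm 1 (Explore or Play).** In each episode:

1. Set $\hat w_h=\hat\theta_h+R_h\hat V_{h+1}$. Let $(\hat\pi_h(x),\hat\nu_h(x))$ be an equilibrium of $\phi(x,\cdot,\cdot)^\top\hat w_h$, and let $\hat V_h(x)$ be its value clipped by $\Pi$.
2. For sets $\Xi_1,\dots,\Xi_H$, define
$$U_h(x)=\Pi^+\sup_{a,b}\max_{\xi\in\Xi_h}\phi(x,a,b)^\top(R_hU_{h+1}+\xi).$$
   Version (a) uses $\beta=CH\sqrt{d\iota}$ and allows any singletons $\Xi_h=\{\xi_h\}$ with $\|\xi_h\|_{\Lambda_h}\le2\beta$. Version (b) uses $\beta=CdH\sqrt\iota$ and $\Xi_h=\mathcal C_h(2\beta)$.
3. If an allowed choice gives $U_1(x_1^k)>\epsilon$, play pairs that attain its suprema to within $\epsilon/(2H)$, and store the episode. Otherwise play $(\hat\pi,\hat\nu)$ and store nothing.

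**Algorithm 2 (Lifted Optimistic Value Iteration).** Set $\beta=CdH\sqrt\iota$ and $\epsilon=1/(KH^2)$, and store every episode. In each episode:

1. Let $\overline{\mathcal W}_h$ be the set $\hat\theta_h+R_h\overline V_{h+1}+\mathcal C_h(\beta)$, rounded to the grid $(\epsilon/d)\mathbb Z^d$. Define $\underline{\mathcal W}_h$ from $\underline V_{h+1}$ in the same way.
2. In the *lifted game* at $x$, P1 chooses $(a,w)\in\mathcal A_1\times\overline{\mathcal W}_h$ to maximize $\phi(x,a,b)^\top w$. P2 chooses $(b,w')\in\mathcal A_2\times\underline{\mathcal W}_h$ to minimize $\phi(x,a,b)^\top w'$. Find an $\epsilon$-CCE $\sigma_h(x)$ using Lemma 6.
3. Set $\overline V_h(x)=\Pi\,\mathbb E_{\sigma_h(x)}[\phi^\top w]$ and $\underline V_h(x)=\Pi\,\mathbb E_{\sigma_h(x)}[\phi^\top w']$. Play $(a,b)$ drawn from $\sigma_h(x)$.

The routine in step 2 has an independent random seed for each input $(h,x,\overline{\mathcal W}_h,\underline{\mathcal W}_h)$. It reuses its answer when an input recurs.

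### 3.4 Theoretical Guarantees

**Theorem 3 (Matching the Lower Bounds).** For a suitable $\epsilon$, Algorithm 1(a) has $\mathbb E\,\mathrm{Gap}(K)\lesssim(d^2H^5K^2\iota^2)^{1/3}$ for arbitrary countable action sets. In the oracle model, Algorithm 1(b) has $\mathbb E\,\mathrm{Gap}(K)\lesssim(d^4H^5K^2\iota^2)^{1/3}$ at cost $O(dHK^2)$.

**Theorem 4 (Recovering the $\sqrt K$ Rate).** For finite action sets, Algorithm 2 has $\mathbb E\,\mathrm{Gap}(K)\lesssim d^2H^2\iota\sqrt K$ at expected cost $\sqrt{|\mathcal A|}\,\mathrm{poly}(d,H,K,\log|\mathcal A|)$. For turn-based games the cost is $\mathrm{poly}(d,H,K)$, and the gap bound also holds for infinite action sets.

**Optimality of the bounds.** Theorems 1 and 3 agree in $d$ and $K$ up to logarithms, and differ by a factor $H^{1/3}$. Theorem 2 with $d=5$ and Theorem 4 show that $1/2$ is the exact exponent of $|\mathcal A|$ in the cost of beating $K^{2/3}$.

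**Where finiteness is used.** Theorem 1 contradicts no formal statement of Xie et al. Their analysis uses finiteness to ensure that the optimistic general-sum game has a CCE. Solvability of all the zero-sum games does not ensure this, and Theorem 1 shows that no other algorithm can make up for the loss.

## 4 Main Results for the Online Setting

### 4.1 Setup and Performance Metric

The learner now controls P1 only and observes the actions of P2. The policies $\nu^k$ of P2 may depend on past play. The objective is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k,\nu^k}(x_1^k)\big].$$

### 4.2 Lower Bound

**Theorem 5 (Online, Oracles).** For all $H\ge2$ and integers $K,Q\ge1$, there is a family of games with $d=O(\log(HKQ))$ and $|\mathcal A|=O(HKQ^2\log(HKQ))$ such that every learner with expected cost at most $Q$ has
$$\mathbb E\,\mathrm{Regret}(K)\ge HK/960$$
on some member. The opponent plays a sequence of actions fixed in advance.

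### 4.3 Algorithm and Guarantee

The online version of Algorithm 2 keeps only $\overline{\mathcal W}_h$. Its lifted game is zero-sum: P1 chooses $(a,w)$, P2 chooses $b$, and the payoff is $\phi(x,a,b)^\top w$. The learner takes an $\epsilon$-maximin strategy $\rho$, plays its $a$-marginal, and sets $\overline V_h(x)=\Pi\inf_b\mathbb E_\rho[\phi^\top w]$.

**Theorem 6.** This algorithm has $\mathbb E\,\mathrm{Regret}(K)\lesssim d^2H^2\iota\sqrt K$ for arbitrary countable action sets. In the oracle model it satisfies the cost bounds of Theorem 4.

The two settings are therefore ordered in opposite ways. With infinitely many actions, self-play has the worse rate. With few oracle calls, play against an opponent has the worse rate.

## 5 Proof of the Offline Lower Bounds

The proof has five steps.

1. We embed matrix games into a linear Markov game (Section 5.1).
2. We build a solvable family around an arbitrary matrix $G$ (Section 5.2).
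3. We show that exploration is expensive unless it solves $G$ (Section 5.3).
4. We turn this into a bound on the total gap (Section 5.4).
5. We choose $G$ for each result (Section 5.5).

### 5.1 From Matrix Games to Markov Games

Let $m=d-4$. A *core* of sparsity $s\ge1$ consists of maps $z(a,b)\in[-\frac14,\frac14]$ and $v(a,b)\in\{0,\pm1\}^m$ with $\|v\|_1\le s$. For unknown vectors $u_h$ with $\|u_h\|_\infty\le1/(4s)$, set
$$M_h(a,b)=z(a,b)+v(a,b)^\top u_h\in[-\tfrac12,\tfrac12].$$

The Markov game starts at $x_0$, where the reward is zero. At step $h$ it moves from $x_0$ to $x_\pm$ with probability $(1\pm M_h(a,b))/(2H)$, and otherwise stays. The states $x_\pm$ are absorbing and have rewards $\pm1$.

**Lemma 1 (Embedding).** This game satisfies Assumption 1 with features independent of $(u_h)$. Its stage games are constant at $x_\pm$. At $x_0$ they have the form $w_0z+w^\top v$ plus a constant. Moreover,
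$$V_1^{\pi,\nu}(x_0)=\sum_h\omega_hM_h\big(\pi_h(x_0),\nu_h(x_0)\big),\qquad\omega_h=(1-\tfrac1H)^{h-1}(1-\tfrac hH),\tag{2}$$
and $\omega_h\ge\frac14$ for each of the at least $H/3$ steps $h\le H/2$.

*Proof.* Take $\phi(x_+,\cdot,\cdot)=e_1$, $\phi(x_-,\cdot,\cdot)=e_2$, $\theta_h=e_1-e_2$ and
$$\phi(x_0,a,b)=\big(0,\,0,\,\tfrac34,\,z,\,v/(2\sqrt s)\big).$$
All features have norm at most 1. With $\kappa f=(f(x_+)-f(x_-))/(2H)$, take
$$\mu_hf=\Big(f(x_+),\ f(x_-),\ \tfrac43\Big[(1-\tfrac1H)f(x_0)+\tfrac{f(x_+)+f(x_-)}{2H}\Big],\ \kappa f,\ 2\sqrt s\,u_h\,\kappa f\Big).$$
This gives the stated transitions. For $\|f\|_\infty\le1$ we have $\|\mu_hf\|^2\le2+\frac{16}9+\frac14+\frac m{16}\le d$.

Under any policies, the state at step $h$ is $x_0$ with probability $(1-1/H)^{h-1}$. Absorption at that step contributes $(H-h)M_h/H$ in conditional expectation. This proves (2). For $h\le H/2$, both factors of $\omega_h$ are at least $\frac12$. ∎

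By (2), the gap in episode $k$ is $\sum_h\omega_hg_h^k$, where $g_h^k\ge0$ is the duality gap of $(\pi_h^k(x_0),\nu_h^k(x_0))$ in $M_h$.

### 5.2 Hiding a Game

Call a matrix $G:I\times J\to[-1,1]$ *admissible* if it has a zero row, labelled $\circ$, and $\inf_jG(\rho,j)\le0$ for every distribution $\rho$ on $I$. For a distribution $y$ on $J$, let $e(y)=\sup_iG(i,y)\ge0$.

Set $\alpha=\frac18$. We define a core of sparsity $m$. Its rows are the pairs $(t,i)\in\{\pm1\}^m\times I$. Its columns are of three kinds, and each column specifies the vector $v$.

| Column | Range of $v$ | $z$ against row $(t,i)$ |
|---|---|---|
| probe $(v,j)$, with $j\in J$ | $\{\pm1\}^m$ | $\alpha\,(G(i,j)-v^\top t/m)$ |
| plain $v$ | $\{0,\pm1\}^m$ | $\alpha\lVert v\rVert_1/m$ |
| heavy $v$ | $\{\pm1\}^m$ | $2\alpha$ |

The mean of $t$ acts as P1's estimate of the parameter, and the probes exploit errors in that estimate. The other columns ensure that no probe is needed in equilibrium.

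**Lemma 2 (Explicit Equilibria).** For every $(w_0,w)\in\mathbb R^{m+1}$, the game $w_0z+w^\top v$ has an explicit equilibrium independent of $G$. In it, P2 plays one plain or heavy column, and P1 mixes at most $m+1$ rows with label $\circ$.

*Proof.* Suppose $w_0\le0$. The heavy column $v=-\operatorname{sign}(w)$ pays $2\alpha w_0-\|w\|_1$ in every row, and no entry of the matrix is smaller. It forms an equilibrium with any row.

Suppose $w_0>0$. Put $\lambda=\alpha w_0/m$, and let $\bar t$ be $w/\lambda$ clipped to $[-1,1]^m$. Let
$$D=\|w-\lambda\bar t\|_1=\sum_l(|w_l|-\lambda)^+.$$
P1 plays label $\circ$ and a random $t$ with mean $\bar t$. Thresholding a single uniform variable achieves this with at most $m+1$ atoms.

Each probe then pays $v^\top(w-\lambda\bar t)\ge-D$. Each plain column pays $\sum_l(\lambda|v_l|+v_lw_l)\ge-D$, and each heavy column pays more than its plain counterpart. Finally, the plain column $v_l=-\operatorname{sign}(w_l)\mathbf 1\{|w_l|>\lambda\}$ pays exactly $-D$ in every row. ∎

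In particular, Assumption 2 holds.

### 5.3 The Price of Exploration

Let $u_h=\delta\chi_h$, where $0<\delta\le\alpha/(2m)$ and the $\chi_h\in\{\pm1\}^m$ are independent and uniform. Fix $\epsilon\in(0,1]$.

Call a column strategy $\nu$ *safe* if it gives the probes positive probability and the conditional law $y$ of the probe label satisfies $e(y)<\epsilon$. Define the *charge* $c_\nu(b)$ to be zero if $\nu$ is safe and $b$ is a probe, and $\|v(b)\|_1/m$ otherwise.

**Lemma 3.** Let $(\pi,\nu)$ be mixed strategies and $\bar t=\mathbb E_\pi t$. Their duality gap in $M_h$ is at least
$$\frac{\alpha\epsilon}2\,\mathbb E_{b\sim\nu}\,c_\nu(b)+\delta\cdot\#\{l:\chi_{h,l}\bar t_l\le0\}.$$

*Proof.* Let P1 deviate to a label $i$ and a random $t$ with mean $mu_h/\alpha\in[-1,1]^m$. This earns $\alpha G(i,j)$ against the probe $(v,j)$. Against every other column it earns at least $(\alpha/m-\delta)\|v\|_1\ge\alpha\|v\|_1/(2m)$. Taking the supremum over $i$ gives
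$$\sup_aM_h(a,\nu)\ge\tfrac{\alpha\epsilon}2\,\mathbb E_\nu c_\nu.$$

Let P2 deviate to a probe with $v=-\operatorname{sign}(u_h-\alpha\bar t/m)$. Taking the infimum over its label and using admissibility gives
$$\inf_bM_h(\pi,b)\le-\|u_h-\alpha\bar t/m\|_1.$$
Each coordinate with $\chi_{h,l}\bar t_l\le0$ contributes at least $\delta$ to this norm. ∎

### 5.4 Bounding the Total Gap

Choose $\delta=\min\{1/(16m),(\epsilon H/(mK))^{1/3}\}$. Let $F$ be the event that, at some visit to $x_0$, P2 plays a probe while its marginal is safe.

**Proposition 1.** Let $G$ be admissible. Every learner with $\Pr(F)\le\frac18$ satisfies
$$\mathbb E\,\mathrm{Gap}(K)\gtrsim\min\{HK,(\epsilon m^2H^4K^2)^{1/3}\}.$$
Here the probability and the expectation include the draw of $\chi$.

*Proof.* Fix $h\le H/2$, and put $n_0=H/(96\delta^2)\ge1$. Define
$$Z_k=\sum_{\tau\le k}\mathbf 1\{x_h^\tau=x_0\}\,\|v(b_h^\tau)\|_1/m.$$
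Let $Z'_k$ be the same sum with the charge in place of $\|v\|_1/m$. The two sums agree outside $F$.

*Case 1: $\mathbb EZ'_K\ge n_0/8$.* Lemma 3 gives $\sum_k\mathbb Eg_h^k\ge\alpha\epsilon n_0/16\gtrsim\epsilon H/\delta^2$.

*Case 2: $\mathbb EZ'_K<n_0/8$.* By Markov's inequality, $\Pr(Z_K>n_0)\le\Pr(F)+\frac18\le\frac14$. Modify the learner so that, once $Z_k$ exceeds $n_0$, P2 plays the plain column $v=0$ in all later episodes. The modified learner agrees with the original with probability at least $\frac34$, and it always has $Z_K\le2n_0$.

Flipping $\chi_{h,l}$ affects only the transition from $x_0$ at step $h$, where it changes $M_h$ by $2\delta|v_l|$ in absolute value. Since $|M_h|\le\frac12$, the chi-square divergence between the two transition laws is at most $6\delta^2|v_l|/H$. The same bound holds for their KL divergence.

For each $\chi$, apply the chain rule to the modified learner and average over $l$. The average KL divergence between the laws of the history before and after the flip is at most $12\delta^2n_0/H=\frac18$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$.

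Let $\bar t^{\,k}$ be the mean of $t$ under $\pi_h^k(x_0)$. For the modified learner, the two-point testing bound gives
$$\frac1m\sum_l\Pr(\chi_{h,l}\bar t^{\,k}_l\le0)\ge\tfrac12(1-\tfrac14)=\tfrac38\qquad\text{for every }k.$$
For the original learner this average is at least $\frac38-\frac14=\frac18$. Lemma 3 then gives $\sum_k\mathbb Eg_h^k\ge Km\delta/8$.

Our choice of $\delta$ ensures $\epsilon H/\delta^2\ge Km\delta$. Both cases therefore give $\sum_k\mathbb Eg_h^k\gtrsim Km\delta$. Summing over $h\le H/2$ with the weights $\omega_h\ge\frac14$ completes the proof. ∎

### 5.5 Choosing the Hidden Game

**Proof of Theorem 1.** Take $I=J=\{0,1,2,\dots\}$ and $G(i,j)=\mathbf 1\{i>j\}$. Row $0$ vanishes, and $G(\rho,j)\to0$ as $j\to\infty$, so $G$ is admissible. Every $y$ has $e(y)=1$, so with $\epsilon=1$ no strategy is safe. Proposition 1 and $m\ge d/5$ give (1) on average over $\chi$, hence for some $\chi$. ∎

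For Theorem 2 we use a finite version of this game whose largest element is hard to find. Let $L$ be a set of $N$ labels containing $\circ$. A *ladder* is a sequence of distinct labels $p_0=\circ,p_1,\dots,p_n$, called rungs. The *level* of $p_r$ is $\ell(p_r)=r$, and all other labels have level $0$. The *successor* of $j$ is $p_{\min\{\ell(j)+1,n\}}$.

**Lemma 4 (Guessing).** Draw a uniformly random ladder and disclose its rungs in order. Suppose an agent makes at most $B$ guesses, where $N>n+B+1$, and learns only whether each guess is an undisclosed rung. The probability that some guess is an undisclosed rung is at most $Bn/(N-n-B-1)$.

*Proof.* Given no success so far, the undisclosed rungs are uniformly distributed among the labels that are neither disclosed nor guessed. There are at least $N-n-B-1$ such labels. Take a union bound over the guesses. ∎

**Proof of Theorem 2.** Put $B=1000Q$, $N=100B^2$ and $n=B+2$. Take $I=J=L$ and $G(i,j)=\mathbf 1\{\ell(i)>\ell(j)\}$. Row $\circ$ and column $p_n$ vanish, so $G$ is admissible. Also $e(y)=1-y(p_n)$.

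We first specify the oracles. At $x_\pm$ they return fixed actions with label $\circ$. At $x_0$, the equilibrium oracle follows Lemma 2. The joint oracle uses only the labels $\circ$ and $p_1$, which realize every feature vector.

For a best-response query, let $S$ consist of $\circ$ and the labels in the query. Let $S^+$ consist of $S$ and the successor of a highest label in $S$. Every label behaves against $S$ like some label in $S^+$:

- A row label $i$ behaves like a lowest label in $S$ of level at least $\ell(i)$. If there is none, it behaves like the added successor.
- A column label $j$ behaves like a highest label in $S$ of level at most $\ell(j)$.

The oracle may therefore return the first optimal action, in a fixed order, among those that have no label or a label in $S^+$.

Now draw the ladder uniformly, independently of $\chi$, and disclose $p_1$. Until a guess hits an undisclosed rung, the interaction can be simulated by disclosing at most one rung per oracle call. After $B$ calls, $p_n$ is still undisclosed. The cost exceeds $B$ with probability at most $10^{-3}$. By Lemma 4,
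$$\Pr(\text{label }p_n\text{ is played})\le10^{-3}+\frac{B(B+2)}{N-2B-3}\le\frac1{16}.$$

Fix a ladder for which this probability is at most $\frac1{16}$, and take $\epsilon=\frac12$. The first probe drawn from a safe marginal has label $p_n$ with conditional probability above $\frac12$. Hence $\Pr(F)\le\frac18$, and Proposition 1 applies. ∎

**Proof of Corollary 1.** Here $m=1$, so Proposition 1 gives a gap $\gtrsim(\epsilon K^2)^{1/3}$ unless $\Pr(F)>\frac18$.

(a) Let $J$ be the set of action pairs of $\Gamma$. Let $I$ consist of $\circ$ and all unilateral deviations to fixed actions, and let $G(i,j)$ be the gain from deviation $i$ at the pair $j$. Since $\Gamma$ has a CCE, $G$ is admissible. The conditional label law of a safe marginal is an $\epsilon$-CCE, and a safe marginal occurs on $F$.

(b) Let $N\in[2s,4s)$ be a power of two. The rows of $G$ are zero, the nonconstant rows of the $N\times N$ Sylvester–Hadamard matrix, and their negatives. Every row has mean zero, so $G$ is admissible.

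If $y$ has at most $s$ atoms, its squared inner products with the nonconstant Hadamard rows sum to $N\|y\|^2-1\ge N/(2s)$. Thus $e(y)\ge(2s)^{-1/2}$, and $F$ is empty for $\epsilon=(2s)^{-1/2}$.

(c) We use the canonical complete problem for PLS (Johnson et al., 1988). The input consists of circuits for a positive integer potential $f$ and a neighbor map $g$ on bit strings. The task is to find a *local optimum*, meaning a string $i$ with $f(g(i))\le f(i)$.

Use the strings and $\circ$ as labels. Give level $0$ to $\circ$, level $\infty$ to the local optima, and level $f(i)$ to every other string $i$. Let the successor of $\circ$ be the zero string, and let the successor of a string $i$ be $g(i)$. The successor of any label of finite level has strictly higher level. The matrix and oracles in the proof of Theorem 2 thus remain valid, and they run in polynomial time.

Take $\epsilon=\frac12$, and let $K$ be a polynomially large power of $8$. The transition probabilities are then dyadic, so the game can be simulated exactly. For large enough $K$, a learner with the stated guarantee has $\Pr(F)>\frac18$. It therefore plays a local optimum with probability at least $\frac1{16}$. ∎

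## 6 Conclusion

In simultaneous-move linear Markov games, being able to solve every model does not imply being able to learn at the $\sqrt K$ rate. Fast self-play requires an exploration policy that cannot be exploited. Such a policy may be hard to find, or may not exist, even when equilibria are trivial to compute. This gives a formal sense in which the CCE computation of Xie et al. is unavoidable.

We leave open the exponent of $H$ in the infinite-action rate, which lies between $4/3$ and $5/3$. We also have not determined the best dependence on $d$ for learners with polynomial oracle cost.

## Appendix A. Proof of Theorem 5

**Construction.** Put $B=1000Q$ and $n=HK(B+1)+1$. Let $N=2^m$ be the least power of two that is at least $10^6HKB^2$. Draw a uniform ladder $p_0,\dots,p_n$ on $N$ labels and an independent uniform $\chi\in\{\pm1\}^m$. Call $t\in\{\pm1\}^m$ *near* if its Hamming distance from $\chi$ is at most $m/10$, and *far* otherwise.

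We use Lemma 1 with sparsity 1 and $u_h=\chi/4$. The rows are the triples $(i,l,\eta)\in L\times[m]\times\{\pm1\}$. The columns are the *blockers* $j\in L$ and the *tests* $t\in\{\pm1\}^m$.

| Column | Condition | $z$ | $v$ |
|---|---|---|---|
| blocker $j$ | $\ell(i)>\ell(j)$ or $i=p_n$ | $1/4$ | $0$ |
| blocker $j$ | otherwise | $0$ | $0$ |
| test $t$ | $\ell(i)=0$ | $0$ | $0$ |
| test $t$ | $i=p_n$ and $t$ is near | $1/4$ | $0$ |
| test $t$ | otherwise | $0$ | $\frac12(\eta-t_l)e_l$ |

At time $\tau=(k-1)H+h$, the opponent plays the blocker $p_{\tau(B+1)}$.

**The value.** Let P1 play $(p_n,l,\chi_l)$ with $l$ uniform. This earns $\frac14$ against blockers and near tests. Against a far test it earns $\operatorname{dist}(t,\chi)/(4m)\ge\frac1{40}$. By Lemma 1, $V_1^*(x_0)\ge H/480$.

**The oracles.** At $x_\pm$ the oracles return fixed actions with label $\circ$. At $x_0$ they obey the following rules, and give any valid answer where no rule applies.

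- *Equilibrium.* Suppose $t=\operatorname{sign}(w)$ is far. Return a row with label $\circ$ and the test $t$. That row of $w_0z+w^\top v$ is zero. Every entry of that column is zero or equals $\frac12(\eta-t_l)w_l\le0$. The pair is therefore an equilibrium.
- *Best response.* Suppose the query contains neither the label $p_n$ nor a near test. Restrict the labels to $S^+$ and return the first optimal action, as in Theorem 2. This is valid because a row label's features against far tests depend only on whether its level is positive, and the replacement by a label in $S^+$ preserves this property.
- *Joint optimization.* Use only the labels $\circ$ and $p_1$, together with the tests. These realize all the pairs $(z,v)$, namely $(0,0)$, $(\frac14,0)$ and $(0,\pm e_l)$.

**Simulation.** Call a run *bad* if one of the following happens before play ends:

- the cost exceeds $B$;
- a guess hits an undisclosed rung;
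- a near test is guessed or returned, or equals $\operatorname{sign}(w)$ in an equilibrium query.

Disclose $p_1$ at the start, and at most one further rung per oracle call. After the players move at time $\tau$, disclose all rungs up to $p_{\tau(B+1)}$. Until the run becomes bad, every label known to the learner when it moves at time $\tau$ has level at most $\tau(B+1)<n$. The entry of $M_h$ that is played is then zero.

Up to that point the run can be simulated without $\chi$, by treating every test as far. Each unit of cost produces at most one test string. A fixed string is near with probability at most $2^{-m/2}$, because the binary entropy of $0.1$ is below $\frac12$. Together with Lemma 4, this gives
$$\Pr(\text{bad})\le10^{-3}+\frac{Bn}{N-n-B-1}+\frac B{\sqrt N}\le\frac1{240}.$$

**The regret.** Entries in blocker columns are at most $\frac14$. As in the proof of (2),
$$\mathbb E\sum_kV_1^{\pi^k,\nu^k}(x_0)=\sum_{k,h}(1-\tfrac hH)\,\mathbb E\big[\mathbf 1\{x_h^k=x_0\}M_h(a_h^k,b_h^k)\big]\le\frac{HK}4\Pr(\text{bad})\le\frac{HK}{960}.$$
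The regret, averaged over the family, is therefore at least $HK/480-HK/960=HK/960$. ∎

## Appendix B. Technical Lemmas

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\phi_t$ be predictable vectors with $\|\phi_t\|\le1$, and let $\Lambda_n=I+\sum_{t\le n}\phi_t\phi_t^\top$.

- If the $\xi_t$ are conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-p$, for all $n$,
$$\Big\|\sum_{t\le n}\phi_t\xi_t\Big\|_{\Lambda_n^{-1}}^2\le2\sigma^2\log\big(\det(\Lambda_n)^{1/2}/p\big).$$
- We always have $\sum_{t\le n}\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\le2\log\det\Lambda_n\le2d\log(1+n)$.

By the second fact and Cauchy–Schwarz, if $n\le K$ episodes are stored, then
$$\sum_{\text{stored }k}\ \sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\le H\sqrt{2nd\iota},\tag{3}$$
where $\Lambda_h^k$ is the matrix at the start of episode $k$.

The next lemma is the standard covering argument of Jin et al. (2020).

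**Lemma 5 (Regression).** Let $\mathcal V$ be a fixed class of functions bounded by $2H$. Suppose it has a $(1/K)$-cover in supremum norm of size at most $e^D$, where $D\ge d\iota$. Suppose the decision to store an episode is made before it is played. Then at the start of each episode, with probability at least $1-1/K$,
$$\|\hat\theta_h-\theta_h\|_{\Lambda_h}+\|R_hV-\mu_hV\|_{\Lambda_h}\lesssim H\sqrt D\qquad\text{for all }h\text{ and all }V\in\mathcal V.$$

*Proof.* We have $\Lambda_h(\hat\theta_h-\theta_h)=-\theta_h$ and
$$\Lambda_h(R_hV-\mu_hV)=-\mu_hV+\sum_\tau\phi_h^\tau\big[V(x_{h+1}^\tau)-(\phi_h^\tau)^\top\mu_hV\big].$$
The vectors $\theta_h$ and $\mu_hV$ have norm at most $2H\sqrt d$. Apply the first fact to the sum, with a union bound over $h$ and the cover. Replacing a cover element by a function within $1/K$ of it changes the $\Lambda_h^{-1}$-norm of the sum by at most 2. ∎

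Part (ii) of the last lemma adapts the idea of Hazan and Koren (2016) to general-sum games and to our cost measure.

**Lemma 6 (Finding a CCE).** Consider a bimatrix game with payoffs in $[0,1]$, maximizing players and best-response oracles. Let $1/\gamma$ be an integer.

(i) Given a finite set $S$ of known rows, $O(\gamma^{-2}\log(2|S|))$ calls produce a joint distribution from which no column deviation gains anything and no deviation to a row in $S$ gains more than $\gamma$.

(ii) If each player has at most $N$ actions, a $6\gamma$-CCE can be found, with zero error, at expected cost $\sqrt N\,\mathrm{poly}(\log(2N),1/\gamma)$.

*Proof.* (i) Run Hedge on $S$, whose regret over $T$ rounds is $O(\sqrt{T\log|S|})$ (Freund and Schapire, 1999). Let the column player best respond in every round. Average the resulting product distributions.

(ii) Let $U$ be the row player's payoff. Put $s=\lceil\gamma^{-2}\log(4N)\rceil$ and $q=\lceil\sqrt N(s\log N+1)\rceil$. Guess a set $S_1$ of $\lceil\sqrt N\rceil$ independent uniform rows.

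This set misses any given $q$ rows with probability at most $e^{-q/\sqrt N}$. By a union bound, with probability at least $\frac12$ it contains one of the $q$ best rows against every average of $s$ columns. By Hoeffding's inequality, every column strategy is matched to within $\gamma$, in all rows, by such an average. On this event:

$(\ast)$ For every column strategy $y$, fewer than $q$ rows earn more than $\max_{a\in S_1}U(a,y)+2\gamma$.

Let $T=q/\gamma^2$. For $t=1,\dots,T$, apply (i) to $S_t$ to obtain $\sigma_t$, with column marginal $y_t$. Let $a_t$ be a best response to the average of $y_1,\dots,y_t$, and set $S_{t+1}=S_t\cup\{a_t\}$. Define
$$f_t(a)=\sum_{\tau\le t}\big[U(a,y_\tau)-\mathbb E_{\sigma_\tau}U-\gamma\big],\qquad f_t^*=\max_af_t(a)=f_t(a_t),\qquad f_0^*=0.$$
The increment of $f_t(a)$ at time $t$ is at most 1, and it is nonpositive if $a\in S_t$. Hence $f_t^*>f_{t-1}^*$ forces $a_t\notin S_t$. The rows found at such times are therefore distinct.

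Suppose $f_T^*>5\gamma T$. Then at least $\gamma T$ such times have $f_t^*>4\gamma T$. Divide $[T]$ into $1/\gamma$ equal blocks. One block contains at least $\gamma^2T=q$ of these times. At the first time $t_0$ of this block, the corresponding rows all have $f_{t_0}>3\gamma T\ge3\gamma t_0$, while the rows in $S_1$ have $f_{t_0}\le0$. This contradicts $(\ast)$.

Thus $(\ast)$ implies $f_T^*\le5\gamma T$, and then the average of the $\sigma_t$ is a $6\gamma$-CCE. The algorithm checks this inequality and restarts with a fresh $S_1$ if it fails. It needs at most two runs in expectation. ∎

## Appendix C. Proofs of the Upper Bounds

All parameter vectors below have norm polynomial in $d,H,K,\beta$. We apply Lemma 5 to the following classes.

- **Algorithm 1(a).** The value of a stage game and the supremum of its entries are 1-Lipschitz in $w$. This gives $D=O(d(\iota+\log C))$.
- **Algorithm 1(b).** Each function depends in the same Lipschitz way on at most $2d$ vectors. This gives $D=O(d^2(\iota+\log C))$.
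- **Algorithm 2.** Condition on all the seeds. Each value function is then determined by $h$ and at most $4d$ grid points. This again gives $D=O(d^2(\iota+\log C))$.

For large $C$, the bound of Lemma 5 is therefore at most $\beta$. Call an episode *good* if this bound holds at its start. In expectation at most one episode is not good, and such an episode contributes at most $2H$.

### C.1 Proof of Theorem 3

**Good episodes that are not stored.** Put $\zeta_h=\hat w_h-\theta_h-\mu_h\hat V_{h+1}$, so that $\|\zeta_h\|_{\Lambda_h}\le\beta$. Define
$$W_h(x)=\Pi^+\sup_{a,b}\phi(x,a,b)^\top(\mu_hW_{h+1}-\zeta_h).$$
We claim that $V_h^{*,\hat\nu}-\hat V_h\le W_h$. Given the claim at step $h+1$,
$$r_h+\mathbb P_hV_{h+1}^{*,\hat\nu}\le\phi^\top\hat w_h+\phi^\top(\mu_hW_{h+1}-\zeta_h).$$
Average over $b\sim\hat\nu_h(x)$ and take the supremum over $a$. The claim follows because $\Pi$ is monotone and nonexpansive, and $|V_h^{*,\hat\nu}|\le H$.

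For every $V$ in the class,
$$\mu_hV-\zeta_h=R_hV+\xi\quad\text{for some }\xi\text{ with }\|\xi\|_{\Lambda_h}\le2\beta.$$
In version (a), taking $V=W_{h+1}$ shows that $W$ is one of the allowed functions $U$. In version (b), taking $V=U_{h+1}$ shows by induction that $U_h\ge W_h$.

In both versions, therefore, $W_1(x_1^k)\le\epsilon$. Reversing the sign of $\zeta_h$ bounds $\hat V_1-V_1^{\hat\pi,*}$ in the same way. The gap in this episode is at most $2\epsilon$.

**Good episodes that are stored.** Let $\beta'=3\beta$ in version (a) and $\beta'=3\beta\sqrt d$ in version (b). The pair played at any state $x$ satisfies
$$U_h(x)\le\mathbb P_hU_{h+1}(x,a,b)+\beta'\|\phi(x,a,b)\|_{\Lambda_h^{-1}}+\epsilon/(2H).$$
Since $U_1(x_1^k)>\epsilon$, the conditional expectation of $\beta'\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$ is at least $\epsilon/2$.

Let $n$ be the number of stored episodes. By (3) and Jensen's inequality,
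$$\tfrac\epsilon2(\mathbb En-1)\le\beta'H\sqrt{2d\iota\,\mathbb En},$$
so $\mathbb En\lesssim1+\beta'^2H^2d\iota/\epsilon^2$. Consequently
$$\mathbb E\,\mathrm{Gap}(K)\lesssim\epsilon K+H+\beta'^2H^3d\iota/\epsilon^2.$$
The choice $\epsilon=(\beta'^2H^3d\iota/K)^{1/3}$ gives both bounds. Version (b) evaluates its functions at $O(HK)$ state–step pairs per episode, using $O(d)$ oracle calls for each. ∎

### C.2 Proofs of Theorems 4 and 6

Fix a good episode. The vector $w_h^\circ=\theta_h+\mu_h\overline V_{h+1}$ is within $\epsilon$ of the convex hull of $\overline{\mathcal W}_h$. Also, every $w\in\overline{\mathcal W}_h$ satisfies
$$|\phi^\top(w-w_h^\circ)|\le\Delta_h:=2\beta\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}+\epsilon.\tag{4}$$
The analogous statements hold for $\underline{\mathcal W}_h$.

**Offline.** The CCE condition and the convex hull property give
$$\mathbb E_{\sigma_h(x)}[\phi^\top w]\ge\sup_a\mathbb E_{b\sim\nu_h(x)}\big[r_h+\mathbb P_h\overline V_{h+1}\big]-2\epsilon.$$
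By induction, $\overline V_h\ge V_h^{*,\nu}-2\epsilon(H-h+1)$. Symmetrically, $\underline V_h\le V_h^{\pi,*}+2\epsilon(H-h+1)$. By (4),
$$(\overline V_h-\underline V_h)^+(x)\le\mathbb E_{\sigma_h(x)}\big[\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})^++2\Delta_h\big].$$
Unrolling this inequality, summing over episodes and using (3) gives
$$\mathbb E\,\mathrm{Gap}(K)\lesssim\beta\sqrt d\,H\sqrt{Kd\iota}+KH\epsilon+H\lesssim d^2H^2\iota\sqrt K.$$

**Online.** An $\epsilon$-maximin strategy exists for any action sets, by the definition of a supremum. In the lifted game P1 may draw $w$ independently of $a$, with mean within $\epsilon$ of $w_h^\circ$. Hence $\inf_b\mathbb E_\rho[\phi^\top w]$ is at least the value of $\phi^\top w_h^\circ$ minus $2\epsilon$.

By induction, both this infimum and $\overline V_h$ are at least $V_h^*-2\epsilon(H-h+1)$. In particular, clipping raises the infimum by at most $2H\epsilon$. For the opponent's actual policy $\nu$, (4) then gives
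$$(\overline V_h-V_h^{\pi,\nu})(x)\le\mathbb E_{\pi_h(x),\nu_h(x)}\big[\mathbb P_h(\overline V_{h+1}-V_{h+1}^{\pi,\nu})+\Delta_h\big]+2H\epsilon.$$
Summing as before proves the regret bound.

**Cost.** The algorithm solves $O(HK^2)$ lifted games. Each has at most $2d|\mathcal A|$ actions per player and polynomially bounded payoffs. A lifted best response takes at most $2d$ oracle calls. Each new input uses a fresh seed, so Lemma 6(ii), applied after rescaling the payoffs, gives the stated expected cost. Online, we use the fact that the row marginal of an $(\epsilon/2)$-CCE of a zero-sum game is $\epsilon$-maximin.

**Turn-based games.** Fix an arbitrary action for the inactive player. That player then has at most $2d$ lifted actions. Lemma 6(i), with the players exchanged if necessary, finds the required CCE at cost $\mathrm{poly}(d,H,K)$. Each best response optimizes a single linear function of the features. By Assumption 2 the optimum is attained, so the argument also covers infinite action sets. ∎
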